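# Population Structure Makes Broad-Sense Heritability Estimable in High-Dimensional Kernel Mixed Models with an Unknown Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**

Heritability estimates from kernel linear mixed models depend strongly on the kernel, which is unknown in practice. We determine when the kernel, and with it the total genetic variance, can be learned from $n$ unrelated individuals typed at $p$ markers. The environment may depend on ancestry in an arbitrary way. For $n$ at most polynomial in $p$, consistent estimation for every kernel is possible if and only if $n/\sqrt p\to\infty$ and the genetic similarity due to ancestry takes infinitely many values. Thus no polynomial sample suffices in a homogeneous population or in finitely many subpopulations, whereas $n\gg\sqrt p$ suffices in a continuously admixed one. For analytic kernels and $n=O(p)$, the minimax rate is $(\sqrt p/n)^\theta$ up to logarithmic factors, with an explicit exponent $\theta$. One estimator, based on principal components and linear programming, attains all these rates. We also show that $n\gg\sqrt p$ individuals from many drifted populations suffice for a fixed trait, without a random-effects assumption.

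**Keywords:** broad-sense heritability; epistasis; kernel matrix; population structure; minimax estimation

**MSC:** 62G20; 62C20; 62P10

## 1. Introduction

Broad-sense heritability is the share of phenotypic variance due to all genetic effects, including interactions between loci (epistasis). Its additive part is routinely estimated from single-nucleotide polymorphisms (SNPs) in unrelated individuals [1]. Whether epistasis explains the gap between those estimates and family-based ones is a long-standing question [2].

The additive problem is well understood. Jiang et al. [3] proved consistency of restricted maximum likelihood (REML) when $n\asymp p$. Moment estimators have error of order $\sqrt p/n+n^{-1/2}$, and $n\gg\sqrt p$ is necessary [4–6]. The recent robust method of Wang and Lin [7] also concerns a linear signal.

Nonlinear kernels are meant to capture the remaining variance. Bounds for a kernel ridge estimator with a given kernel appear in [8]. Shen and Lu [9] proved that REML is consistent for $n\asymp p$ if the kernel is specified correctly. In their data, however, the estimated heritability of body mass index ranged from 13% to 65% as the kernel changed. They asked for a way to determine the kernel from the data.

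There is a serious obstacle. Suppose that the genetic covariance of two individuals is $f(R_{ij})$, where $R_{ij}$ is their genotype similarity. In a homogeneous population $R_{ij}=O_p(p^{-1/2})$, and the kernel matrix is essentially a linear kernel plus a multiple of the identity [10]. Epistasis then looks like noise. Even pairwise epistatic variance requires millions of individuals [11], and the usual remedy is to recruit relatives or founder populations [12].

We show that population structure, normally removed as a nuisance, overcomes this obstacle. If ancestry alone gives individuals $i$ and $j$ the similarity $r_{ij}$, then

$$f(R_{ij})\approx f(r_{ij})+f'(r_{ij})(R_{ij}-r_{ij}).$$

The first term is confounded with the environment, but the second is not. It reveals $f'$ at every value taken by $r_{ij}$, at the sample size needed for additive heritability. Since $f$ is analytic, infinitely many values determine all orders of interaction. Theorem 1 turns this into a necessary and sufficient condition. Theorem 2 gives the minimax rate, Theorem 3 treats polynomial kernels, and Theorem 4 treats fixed traits.

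Several earlier ideas are related to ours. Zuk et al. [2] identified additive variance with the slope of phenotypic covariance at the mean relatedness. Drift is known to convert epistatic variance into additive variance [13,14]. Interactions with genetic background or ancestry have been used to *test* for epistasis [15–17]. In learning theory, several biased input distributions, or a randomly shifted one, make functions of few variables easier to learn [18,19]. Kernel matrices of signal-plus-noise data were studied in [20], and power-law exponents are classical in analytic continuation [21]. To our knowledge, no earlier result recovers an unknown kernel or the total epistatic variance from $n=O(p)$ unrelated individuals without sparsity, or identifies when this can be done.

Section 2 contains the model, the estimator and the theorems. Section 3 applies them to three sampling designs, and Section 4 discusses limitations. All proofs are in Appendix A.

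**Notations:** $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. For a power series $\delta(x)=\sum_k\delta_kx^k$, we put $\|\delta\|_1=\sum_k|\delta_k|$. The symbol $\operatorname{avg}$ denotes the average over pairs $i\ne j$. Limits are taken as $p\to\infty$ with $n=n(p)$. Positive constants $c,C$ do not depend on $n$ or $p$ and may change from line to line.

## 2. Materials and Methods

### 2.1. The Kernel Mixed Model in a Structured Population

Individual $i$ has an unobserved ancestry $U_i\in\mathbb R^d$, a genotype $G_i\in\mathbb R^p\setminus\{0\}$ and an environmental effect $e_i$. These triples are i.i.d., and

$$G_i=MU_i+Z_i,\qquad \mathbb E[Z_i\mid U_i]=0,\qquad \Sigma_u=\operatorname{Cov}(Z_i\mid U_i=u),$$

where $M$ is an unknown $p\times d$ matrix. The dimension $d\ge0$ is fixed and known.

**Assumption 1.** The law $\pi$ of $U$ does not depend on $p$ and has compact support $\mathcal U$, and $\mathbb E[UU^T]$ is nonsingular. Uniformly in $p$ and in $u,v\in\mathcal U$:

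1. $\|p^{-1}M^TM-I_d\|\le Cp^{-1/2}$.
2. $\mathbb E[e^{w^TZ}\mid U=u]\le e^{C|w|^2}$ for all $w$, and $\operatorname{tr}(\Sigma_u\Sigma_v)\ge cp$.
3. For a fixed Lipschitz function $s$ and every $q\ge1$, $\mathbb E\big[\,\big||G|^2/p-s(u)\big|^q\mid U=u\big]\le C_qp^{-q/2}$.

Linkage disequilibrium is allowed and may vary with ancestry. For example, the required concentration holds for bounded genotypes that split, given ancestry, into independent blocks of bounded size. A homogeneous population corresponds to $d=0$.

Define the observed and ancestral similarities, and the *overlap set* $\mathcal E$, by

$$R_{ij}=\frac{G_i^TG_j}{|G_i||G_j|},\qquad r(u,v)=\frac{u^Tv}{\sqrt{s(u)s(v)}},\qquad \mathcal E=r(\mathcal U\times\mathcal U).$$

Write $r_{ij}=r(U_i,U_j)$. Condition 2 gives $\operatorname{tr}\Sigma_u\ge cp$, so $s(u)\ge|u|^2+c$. Hence $r$ is Lipschitz and $r_*:=\max_{x\in\mathcal E}|x|<1$.

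A *kernel* is a power series $f(x)=\sum_{k\ge0}f_kx^k$ with $f_k\ge0$ and $f(1)<\infty$. By Schoenberg's theorem [22], these are all the continuous functions of $R_{ij}$ that are valid covariances in every dimension. They include the product, polynomial and Gaussian kernels of normalized genotypes. The phenotypes are

$$y_i=h(G_i)+e_i,\qquad \operatorname{Cov}\big(h(x),h(x')\big)=f\Big(\frac{x^Tx'}{|x||x'|}\Big),\tag{1}$$

where $h$ is a jointly measurable centered Gaussian process independent of the triples. The coefficient $f_k$ is the variance component of degree $k$.

An *environment of size $B$* is any conditional law of $e$ given $(U,G)$ such that

$$\mathbb E[e\mid U,G]=\mathbb E[e\mid U],\qquad \mathbb E[e^4]\le B.$$

No smoothness in ancestry is imposed on its mean or variance, and it may change with $p$.

Our target is the total genetic variance

$$V(f)=f(1)-\operatorname{avg}f(R_{ij})=\sum_{k\ge1}w_kf_k,\qquad w_k=1-\operatorname{avg}R_{ij}^k\in[0,2].$$

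This is the expected sample variance of $h(G_1),\dots,h(G_n)$ given the genotypes. Dividing it by the observed phenotypic variance gives the broad-sense heritability. We extend $V$ linearly to all power series with $\|\delta\|_1<\infty$.

A functional of $f$ is *estimable* on a set of kernels if some sequence of estimators has error tending to zero in probability for each fixed $f$ in the set, uniformly over environments of each fixed size $B$.

### 2.2. Estimating Inequalities for the Variance Components

The estimator is a localized form of Haseman–Elston regression [23]. Suppose that $n/\sqrt p\to\infty$, and set

$$\varepsilon=\frac{\sqrt p}{n}+\frac1{\sqrt p},\quad \ell=\log\frac1\varepsilon,\quad D=\lceil\ell^2\rceil,\quad t=\ell^{-5},\quad \tau=\varepsilon\,\ell^{12d+11}.$$

Choose disjoint subsamples $I_1,I_2,J_1,J_2$ of size $m=\lfloor n/4\rfloor$. For $a=1,2$, let the columns of $\hat Q_a$ be the $d$ leading orthonormal eigenvectors of $\sum_{i\in J_a}G_iG_i^T$, and put $L_a=I_p-\hat Q_a\hat Q_a^T$.

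Let $\Phi$ consist of the tent functions $w\mapsto(1-|w-z|_\infty/t)_+$ with $z\in t\mathbb Z^d\cap[-\ell,\ell]^d$. It has $N\le C\ell^{6d}$ elements. For $\varphi,\psi\in\Phi$, $i\in I_1$ and $j\in I_2$, define

$$W_{ij}=\varphi\Big(\frac{\hat Q_1^TG_i}{\sqrt p}\Big)\,\psi\Big(\frac{\hat Q_2^TG_j}{\sqrt p}\Big)\,(L_1G_i)^T(L_2G_j),$$

$$T=\frac1{m^2}\sum_{i,j}W_{ij}\,y_iy_j,\qquad T_g=\frac1{m^2}\sum_{i,j}W_{ij}\,g(R_{ij}).$$

The tents select two small ancestry groups. The last factor of $W_{ij}$ is the similarity that remains after ancestry is removed. The kernels compatible with the data form the polytope

$$\mathcal C=\Big\{g(x)=\sum_{k=1}^Dg_kx^k:\ g_k\ge0,\ g(1)\le\ell,\ |T-T_g|\le\tau\text{ for all }\varphi,\psi\in\Phi\Big\}.$$

We use two of its elements, both taken to be zero if $\mathcal C$ is empty.

- The *least heritable* kernel $\check g$ minimizes $V(g)$ over $\mathcal C$. This is a linear program.
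- The *smoothest* kernel $\hat g$ maximizes $\sup\{x\ge1:g(x)\le\ell\}$ over $\mathcal C$. Equivalently, it belongs to every nonempty member of the nested family of polytopes $\{g\in\mathcal C:g(x)\le\ell\}$, $x\ge1$.

Both depend only on the genotypes, the phenotypes and $d$.

### 2.3. A Review of Analytic and Probabilistic Tools

We use four standard facts.

**Vitali's theorem.** If a locally uniformly bounded sequence of holomorphic functions on the unit disc tends to zero at each point of an infinite subset of $[-r_*,r_*]$, where $r_*<1$, then every Taylor coefficient tends to zero.

**Markov's polynomial inequality** [24]. A polynomial $P$ of degree at most $D$ satisfies $\max_I|P'|\le2D^2|I|^{-1}\max_I|P|$ on every compact interval $I$.

**The two-constants theorem** [25]. Let $I\subset(-\rho,\rho)$ be a compact interval. Let $\omega$ be continuous on $|z|\le\rho$, harmonic in the open disc minus $I$, equal to $1$ on $I$, and equal to $0$ on $|z|=\rho$. If a polynomial has modulus at most $A_1$ on $I$ and at most $A_2$ on $|z|=\rho$, then its modulus in the disc is at most $A_1^{\omega(z)}A_2^{1-\omega(z)}$.

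**Sub-Gaussian matrices.** An $m\times p$ matrix with independent rows satisfying $\mathbb Ee^{w^TZ}\le e^{C|w|^2}$ has norm $O_p(\sqrt m+\sqrt p)$. This follows from the net argument in [26], Section 4.4.

The next lemma is El Karoui's expansion [10], carried out at $r(u,v)$ instead of at zero.

**Lemma 1.** *Under Assumption 1, condition on $U_1=u$ and $U_2=v$, and let $q\ge1$. Then $\|R_{12}-r(u,v)\|_{L^q}\le C_qp^{-1/2}$. Moreover, every kernel satisfies*

$$f(R_{12})=Y_1+Y_2+\frac{f'(r(u,v))}{\sqrt{s(u)s(v)}}\,\frac{Z_1^TZ_2}{p}+Y_3,$$

*where $Y_1\in L^q$ is a function of $Z_1$, $Y_2\in L^q$ is a function of $Z_2$, and $\|Y_3\|_{L^q}\le C_qf(1)/p$.*

### 2.4. Estimability and Optimal Rates

Assumption 1 is in force in Theorems 1–3. Their negative statements hold even if the ancestries and the genotype distribution are known.

#### 2.4.1. Arbitrary Kernels

**Theorem 1.** *Suppose that $\log n=O(\log p)$. Then $V$ is estimable on the set of all kernels if and only if*

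$$n/\sqrt p\to\infty\quad\text{and}\quad\mathcal E\text{ is infinite}.\tag{2}$$

*Under (2), every kernel $f$ satisfies*

$$\sum_{k\ge1}|\check g_k-f_k|\xrightarrow{p}0,\qquad V(\check g)-V(f)\xrightarrow{p}0,$$

*uniformly over environments of size $B$. If only $n/\sqrt p\to\infty$ holds, we still have $\mathbb P(V(\check g)\le V(f))\to1$.*

Thus, under (2), the whole kernel is recovered except for $f_0$, which is confounded with the intercept.

#### 2.4.2. Analytic Kernels

For rates, we assume that ancestry varies continuously.

**Assumption 2.** The set $\mathcal U$ is connected and $\mathcal E$ has more than one point. For some $\alpha>0$, $\pi\{v:|v-u|\le\eta\}\ge c\eta^\alpha$ for all $u\in\mathcal U$ and $0<\eta\le1$.

Then $\mathcal E$ is an interval $[r_-,r_+]$. For $\rho>1$, let $\mathcal F(\rho,B)$ consist of the models (1) with $f(\rho)\le B$ and an environment of size $B$. Put

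$$P(z)=(z-r_-)(z-r_+)(\rho^2-r_-z)(\rho^2-r_+z),\qquad \theta=\frac{\int_1^\rho P(x)^{-1/2}\,dx}{\int_{r_+}^\rho P(x)^{-1/2}\,dx}\in(0,1).$$

**Theorem 2.** *Suppose that Assumption 2 holds and $n/\sqrt p\to\infty$. Fix $\rho>1$ and $B>0$.*

1. *For some $C$,*
$$\sup_{\mathcal F(\rho,B)}\mathbb P\big(|V(\hat g)-V(f)|>\varepsilon^\theta\ell^C\big)\to0.$$
2. *If also $n=O(p)$, there is $c>0$ such that, for all large $p$ and every estimator $\tilde V$,*
$$\sup_{\mathcal F(\rho,B)}\mathbb P\big(|\tilde V-V(f)|\ge c\,\varepsilon^\theta\ell^{-3}\big)\ge\tfrac14.$$

For $n=O(p)$ we have $\varepsilon\asymp\sqrt p/n$, so the minimax rate is $(\sqrt p/n)^\theta$ up to powers of $\ell$. The estimator $\hat g$ does not use $\rho$ or $B$.

As $\rho\to\infty$, the last two factors of $P$ equal $\rho^2(1+o(1))$ uniformly on $[r_+,\rho]$. Hence $1-\theta=O(1/\log\rho)$, which gives the following corollary.

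**Corollary 1.** *Suppose that Assumptions 1 and 2 hold and $n\asymp p$. If $f$ is entire, as all polynomial and Gaussian kernels are, then $V(\hat g)-V(f)=O_p(n^{-1/2+\eta})$ for every $\eta>0$.*

#### 2.4.3. Polynomial Kernels

Each distinct overlap supplies one order of interaction.

**Theorem 3.** *Suppose that $n/\sqrt p\to\infty$ and $n=O(p)$, and fix $K\ge1$. The vector $(f_1,\dots,f_K)$ is estimable on the kernels of degree at most $K$ if and only if $\mathcal E$ has at least $K$ points. In that case, with probability tending to one, $\mathcal C$ contains a polynomial of degree at most $K$, and every such polynomial $g$ satisfies $\sum_{k=1}^K|g_k-f_k|\le\varepsilon\ell^C$.*

#### 2.4.4. Fixed Traits

The effect does not depend on the Gaussian prior in (1), because genetic drift can supply the necessary averaging. We now replace the model of Section 2.1 by the following one.

An ancestral population is in Hardy–Weinberg and linkage equilibrium, with allele frequencies bounded away from $0$ and $1$. Let $X_j$ be the allele count at SNP $j$, standardized by its ancestral mean and variance. The trait is a deterministic function

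$$h(X)=\sum_{S\subseteq\{1,\dots,p\}}h_S\prod_{j\in S}X_j,$$

which may change with $p$. This covers every trait of haploids or inbred lines, and every diploid trait without dominance. Its variance components in the ancestral population are $f_k=\sum_{|S|=k}h_S^2$. Put $f(x)=\sum_{k\ge1}f_kx^k$, so that the total genetic variance is $f(1)$.

A *deme* is formed by drawing new allele frequencies, independently across SNPs and with the ancestral frequencies as means. Its members are i.i.d. and again in Hardy–Weinberg and linkage equilibrium. Let $\mu_j$ and $v_j$ be the mean and variance of $X_j$ in the deme. The deme has *level* $x$ if $\mathbb E\mu_j^2=x$ for all $j$. Thus $x=F_{ST}$ for haploids and $x=2F_{ST}$ for diploids, and $\mathbb Ev_j=1-F_{ST}\ge1-x$.

We assume that $x$ and $\lambda_j=\mathbb Ev_j^2$ are known, as in the Balding–Nichols model [27] with known parameters. Demes are independent. Phenotypes are $y=h(X)+e$, with $\mathbb E[e\mid\text{deme},X]=\mathbb E[e\mid\text{deme}]$ and $\mathbb Ey^4\le B$.

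**Theorem 4.** *Fix distinct levels $x_1,x_2,\dots$ in $[0,r_*]$, where $r_*<1$. Take $J$ demes at each of the first $K$ levels and $4\lceil\sqrt p\rceil$ individuals from each deme, so that $n=4JK\lceil\sqrt p\rceil$.*

1. *If $h$ has degree at most $K$, then $f_1,\dots,f_K$ and $f(1)$ have unbiased estimators with variance at most $C_KB\sqrt p/n$.*
2. *Suppose instead that $\sup_pf(1)<\infty$ and $\lim_{k\to\infty}\sup_p\sum_{l>k}f_l=0$. If $K\to\infty$ and $K\le\sqrt J$, then $f(1)$ has a consistent estimator.*

A design as in part 2 exists within any sample size $n\gg\sqrt p$. No sparsity or polygenicity condition is placed on $h$.

## 3. Results

We compare three designs in the regime $n\asymp p$ of [9]. All conclusions in this section are consequences of the results above and in Appendix A, not of simulations.

### 3.1. A Homogeneous Population

Independent standardized sub-Gaussian genotypes give $d=0$ and $\mathcal E=\{0\}$. By Theorem 1, no method of kernel selection or multiple kernel learning estimates $V$ consistently for all kernels. Lemma A3 with $\delta(x)=cx^K$ shows that $n/p^{K/2}\to\infty$ is necessary even when the degree is known to be at most $K$. For $K=2$, this agrees with the sampling variances in [11]. The REML consistency theorem of [9] therefore depends essentially on knowing the kernel.

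### 3.2. Two Separate Populations

Consider inbred lines coded by $\pm1$. Let $d=1$, $M\in\{\pm1\}^p$ and $0<F<1$. Given $U=u$, let the SNPs be independent with means $M_ju$. If $|U|\le\sqrt F$ and $\mathbb EU^2>0$, then Assumption 1 holds with $s\equiv1$, $\Sigma_u=(1-u^2)I_p$ and $r(u,v)=uv$.

Sampling the two source populations $U=\pm\sqrt F$ gives $\mathcal E=\{-F,F\}$. By Theorem 3, the additive and pairwise components of a quadratic kernel are both estimable at rate $n^{-1/2}$, up to logarithms. The coefficient vector of a cubic kernel is not estimable.

### 3.3. An Admixed Population

Now let $U$ have a density bounded below on $[-\sqrt F,\sqrt F]$. This is the admixture model of [28] with two sources, and $\mathcal E=[-F,F]$. Every kernel is recovered, however small the fixed differentiation $F$ is. Theorem 2 applies with $P(z)=(z^2-F^2)(\rho^4-F^2z^2)$. If the truth is a polynomial or Gaussian kernel, the error is $n^{-1/2+o(1)}$, without knowledge of the family, the degree or the bandwidth.

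## 4. Discussion

Whether unrelated individuals carry usable information about high-order epistasis depends on the set of their ancestral overlaps. When this set is infinite, the consistency threshold for total genetic variance is $n\gg\sqrt p$, the same as for additive variance.

The results have three main limitations. First, environments may differ between ancestries but may not modify genetic effects, and the trait must be a function of the typed SNPs. Gene–environment interaction and ancestry-specific tagging of untyped variants would also make SNP effects vary with ancestry.

Second, the theory is asymptotic. Human overlap sets are short, which lowers $\theta$ and inflates the constants. The logarithmic tuning factors were chosen for the proofs, not for practical use.

Third, Theorem 2 is shown to be sharp only for $n=O(p)$, and we do not claim that the variance bound in Theorem 4 is optimal.

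## Appendix A. Mathematical Proofs

### Appendix A.1. Proof of Lemma 1

**Proof.** Put $S=p^{-1}(G_1^TG_2,|G_1|^2,|G_2|^2)$ and $S_0=(u^Tv,s(u),s(v))$. We have

$$G_1^TG_2=u^TM^TMv+(Mv)^TZ_1+(Mu)^TZ_2+Z_1^TZ_2.$$

By sub-Gaussianity, each of the last three terms has $L^q$ norm at most $C_q\sqrt p$. Assumption 1 therefore gives $\|S-S_0\|_{L^q}\le C_qp^{-1/2}$.

Since $r_*<1$ and $s\ge c$, the map $(x,y,z)\mapsto f(x/\sqrt{yz})$ has derivatives up to order two bounded by $Cf(1)$ on a ball of fixed radius about $S_0$. Its first-order Taylor remainder $Y_3$ thus satisfies $|Y_3|\le Cf(1)|S-S_0|^2$ on this ball. The same bound holds outside the ball, because $|f(R_{12})|\le f(1)$.

The only part of the Taylor polynomial that involves both $Z_1$ and $Z_2$ is the displayed multiple of $Z_1^TZ_2$. This proves the expansion. The same argument at order zero, with $f(x)=x$, gives $|R_{12}-r(u,v)|\le C|S-S_0|$. □

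Put $\bar\Delta=\operatorname{avg}|R_{ij}-r_{ij}|$. Lemma 1 gives $\mathbb E\bar\Delta\le Cp^{-1/2}$, and

$$\big|V(\delta)-\delta(1)+\operatorname{avg}\delta(r_{ij})\big|\le\bar\Delta\max_{[-1,1]}|\delta'|.\tag{A1}$$

### Appendix A.2. Removal of the Principal Components

In Appendices A.2 and A.3 we assume that $n/\sqrt p\to\infty$, so that $\varepsilon\to0$. Let the columns of $Q$ be an orthonormal basis of the range of $M$, and put $\vartheta=n^{-1/2}+p^{-1}$. The inequality $2n^{-1/2}\le\varepsilon$ gives

$$\vartheta\le C\varepsilon,\qquad \sqrt p\,\vartheta\,(n^{-1/2}+p^{-1/2})\le C\varepsilon.\tag{A2}$$

**Lemma A1.** *We have $\|L_aQ\|=O_p(\vartheta)$ and $p\,\|Q^TL_1L_2Q\|=O_p(\varepsilon)$.*

**Proof.** There is nothing to prove if $d=0$. Otherwise write

$$\frac1{mp}\sum_{i\in J_a}G_iG_i^T=C_a+\Gamma_a+\Gamma_a^T+S_a,$$

where $C_a$, $\Gamma_a$ and $S_a$ are the averages over $J_a$ of $MU_i(MU_i)^T/p$, $Z_i(MU_i)^T/p$ and $Z_iZ_i^T/p$, respectively. The summands of $\Gamma_a$ are independent and centered. Hence, for every fixed vector $w$,

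$$\mathbb E\|\Gamma_a\|_F^2\le\frac Cn,\qquad \mathbb E|\Gamma_a^Tw|^2\le\frac{C|w|^2}{np}.\tag{A3}$$

Also, $\|S_a\|=O_p(n^{-1}+p^{-1})$. The $d$th eigenvalue of $C_a$ converges in probability to a positive constant. By Weyl's inequality, the diagonal matrix $\Lambda_a$ of the $d$ leading eigenvalues of the whole sum satisfies $\|\Lambda_a^{-1}\|=O_p(1)$.

Let $\Pi=I_p-QQ^T$ and $F_a=\Pi\hat Q_a$. Since $\Pi C_a=\Pi\Gamma_a^T=0$, the eigenvector equation gives $F_a=F_a'+F_a''$, where

$$F_a'=\Pi\Gamma_a\hat Q_a\Lambda_a^{-1},\qquad F_a''=\Pi S_a\hat Q_a\Lambda_a^{-1}.$$

Thus $\|F_a\|=O_p(\vartheta)$ and $\|F_a''\|=O_p(n^{-1}+p^{-1})$. Both $\|F_a\|^2$ and $\|L_aQ\|^2$ equal $1-\sigma_{\min}(\hat Q_a^TQ)^2$, which proves the first claim.

Insert $I_p=QQ^T+\Pi$ between $L_1$ and $L_2$. As $\|Q^TL_aQ\|=\|F_a\|^2$ and $\Pi L_aQ=-F_a\hat Q_a^TQ$, we obtain

$$\|Q^TL_1L_2Q\|\le\|F_1\|^2\|F_2\|^2+\|F_1^TF_2\|.$$

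Now write $F_1^TF_2=(F_1')^TF_2+(F_1'')^TF_2'+(F_1'')^TF_2''$. The matrix $F_2$ is independent of $\Gamma_1$, and $F_1''$ is independent of $\Gamma_2$. By (A3), the first two terms are $O_p(\vartheta/\sqrt{np})$. The third is $O_p(n^{-2}+p^{-2})$. Finally,

$$p\big(\vartheta^4+\vartheta/\sqrt{np}+n^{-2}+p^{-2}\big)=O(\varepsilon).\qquad\square$$

Let $\Omega_0$ be the event that $\|L_aQ\|\le\ell\vartheta$ for $a=1,2$ and $p\|Q^TL_1L_2Q\|\le\ell\varepsilon$. Its probability tends to one. On $\Omega_0$, for large $p$, the $d\times d$ matrices $A_a=\hat Q_a^TM/\sqrt p$ have all singular values in $[1/2,2]$.

### Appendix A.3. What the Statistics Measure

For $\varphi,\psi\in\Phi$, define

$$\Theta(\delta)=\iint\varphi(A_1u)\,\psi(A_2v)\,\delta'(r(u,v))\,\frac{\operatorname{tr}(\Sigma_u\Sigma_v)}{p\sqrt{s(u)s(v)}}\,\pi(du)\,\pi(dv).$$

The fraction in the integrand lies between two positive constants.

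**Lemma A2.** *Let $f(1)\le B$ and let the environment have size $B$. Conditionally on the genotypes in $J_1\cup J_2$, on the event $\Omega_0$,*

$$\mathbb E|T-\Theta(f)|\le C\varepsilon\ell^6,\qquad \mathbb E|T_{x^k}-\Theta(x^k)|\le C\varepsilon\ell^6,$$

*uniformly in $f$, the environment, $k\ge1$, $\varphi$ and $\psi$.*

**Proof.** In the model with $f(x)=x^k$ and $e=0$, the statistic $T_{x^k}$ is the conditional expectation of $T$ given all genotypes. The second bound therefore follows from the first by Jensen's inequality.

Write $\tilde\varphi(G)=\varphi(\hat Q_1^TG/\sqrt p)$ and

$$\frac1m\sum_{i\in I_1}\tilde\varphi(G_i)y_iG_i=\sqrt p\,Q\alpha_1+\zeta_1,\qquad \zeta_1=\frac1m\sum_{i\in I_1}\tilde\varphi(G_i)y_iZ_i.$$

Then $\mathbb E|\alpha_1|^2\le C$. The condition on the environment gives $\mathbb E[\varphi(A_1U)eZ]=0$. Hence $\zeta_1=\beta_1+\gamma_1+\xi_1$, where

$$\beta_1=\mathbb E[\varphi(A_1U)h(G)Z\mid h],\qquad \gamma_1=\mathbb E\big[(\tilde\varphi(G)-\varphi(A_1U))\,yZ\mid h\big],\qquad \xi_1=\zeta_1-\mathbb E[\zeta_1\mid h].$$

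Define the same objects with index 2, using $\psi$ and $I_2$.

*Step 1: the main term.* The vectors $\beta_1,\beta_2$ are linear in $h$, so they are centered and jointly Gaussian. For a unit vector $w$ and two independent individuals,

$$\mathbb E(w^T\beta_1)^2=\mathbb E\big[\varphi(A_1U_1)\varphi(A_1U_2)f(R_{12})(w^TZ_1)(w^TZ_2)\big].$$

Apply Lemma 1. The terms $Y_1,Y_2$ contribute zero, the bilinear term contributes an average of bounded multiples of $w^T\Sigma_u\Sigma_vw/p$, and $Y_3$ contributes $O(1/p)$. Thus $\|\operatorname{Cov}(\beta_a)\|\le C/p$, and $\mathbb E|\beta_a|^2\le C$. The variance formula for Gaussian quadratic forms gives $\operatorname{Var}(\beta_1^T\beta_2)\le C/p$.

Next, $\mathbb E[(Z_1^TZ_2)^2\mid U_1=u,U_2=v]=\operatorname{tr}(\Sigma_u\Sigma_v)\le Cp$. Lemma 1 therefore gives

$$\mathbb E[\beta_1^T\beta_2]=\mathbb E\big[\varphi(A_1U_1)\psi(A_2U_2)f(R_{12})Z_1^TZ_2\big]=\Theta(f)+O(p^{-1/2}).$$

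Consequently $\mathbb E|\beta_1^T\beta_2-\Theta(f)|\le Cp^{-1/2}$.

*Step 2: sampling error.* Let $H=\mathbb E[y^4\mid h]^{1/2}$, so that $\mathbb EH^2\le C$. The tents are $1/t$-Lipschitz, so $\|\tilde\varphi(G)-\varphi(A_1U)\|_{L^4}\le C/(t\sqrt p)$. Applying the Cauchy–Schwarz inequality in each unit direction, conditionally on $h$, yields

$$\mathbb E|\gamma_a|^2\le\frac C{pt^2},\qquad |\beta_a+\gamma_a|^2\le CH,\qquad \|\operatorname{Cov}(\xi_a\mid h)\|\le\frac{CH}n.\tag{A4}$$

Expand

$$\zeta_1^T\zeta_2-\beta_1^T\beta_2=\gamma_1^T(\beta_2+\gamma_2)+\beta_1^T\gamma_2+(\beta_1+\gamma_1)^T\xi_2+\xi_1^T(\beta_2+\gamma_2)+\xi_1^T\xi_2.$$

Given $h$, the vectors $\xi_1,\xi_2$ are independent and centered. By (A4), the first two terms are $O(1/(t\sqrt p))$ in $L^1$, the next two are $O(n^{-1/2})$, and the last is $O(\sqrt p/n)$. Their sum is $O(\varepsilon/t)$.

*Step 3: residual ancestry.* By Step 1 and (A4), every fixed unit vector $w$ satisfies $\|w^T\zeta_a\|_{L^2}\le C\sigma$, where $\sigma=(n^{-1/2}+p^{-1/2})/t$. With $L=L_1L_2$,

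$$T-\zeta_1^T\zeta_2=p\,\alpha_1^TQ^TLQ\alpha_2+\sqrt p\,\alpha_1^TQ^TL\zeta_2+\sqrt p\,\zeta_1^TLQ\alpha_2+\zeta_1^T(L-I_p)\zeta_2.$$

On $\Omega_0$, the first term is $O(\ell\varepsilon)$ in $L^1$. The matrices $Q^TL$ and $LQ$ have rank at most $d$ and norm at most $\ell\vartheta$. By (A2), the next two terms are therefore $O(\sqrt p\,\ell\vartheta\sigma)=O(\ell\varepsilon/t)$. The matrix $L-I_p$ has rank at most $2d$ and norm at most $2$, so the last term is $O(\sigma^2)=O(\varepsilon)$. Since $\ell/t=\ell^6$, the lemma follows. □

Let $\Omega$ be the part of $\Omega_0$ on which $\bar\Delta\le\ell/\sqrt p$ and all the differences in Lemma A2, for $k\le D$ and $\varphi,\psi\in\Phi$, are at most $\tau/\ell^2$ in absolute value. There are at most $C\ell^{12d+2}$ such differences. A union bound gives $\mathbb P(\Omega_0\setminus\Omega)\le C/\ell$. Thus $\mathbb P(\Omega)\to1$, uniformly over $f(1)\le B$ and environments of size $B$.

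Put $f^D(x)=\sum_{k=1}^Df_kx^k$. Then $|\Theta(f-f^D)|\le CB\sup_{k>D}kr_*^{k-1}\le\varepsilon$ for large $p$. On $\Omega$, it follows that $|T-T_{f^D}|\le(1+B)\tau/\ell^2+\varepsilon\le\tau$. For $g\in\mathcal C$ we then have $|T_g-T_{f^D}|\le2\tau$ and $\|g-f^D\|_1\le2\ell$. Hence, on $\Omega$ and for large $p$,

$$f^D\in\mathcal C,\qquad |\Theta(g-f^D)|\le3\tau\quad\text{for all }g\in\mathcal C\text{ and }\varphi,\psi\in\Phi.\tag{A5}$$

We also need a pointwise consequence of (A5). Fix $x=r(u_0,v_0)\in\mathcal E$ and $\eta>0$. At each point of $A_1\mathcal U$, some tent is at least $1/2$. So some $\varphi\in\Phi$ satisfies

$$\int_{|u-u_0|\le\eta}\varphi(A_1u)\,\pi(du)\ge\frac{\pi\{|u-u_0|\le\eta\}}{2N}>0.$$

The support of $u\mapsto\varphi(A_1u)$ has diameter $O(t)$, so for large $p$ it lies within $2\eta$ of $u_0$. Choose $\psi$ in the same way for $v_0$. For $\delta=g-f^D$, the derivative $\delta'$ is $C\|\delta\|_1$-Lipschitz on $[-r_*,r_*]$. Dividing (A5) by the total weight in $\Theta$ gives

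$$|\delta'(x)|\le C\eta\|\delta\|_1+C_{x,\eta}N^2\tau,\tag{A6}$$

where $C$ does not depend on $\eta$. Note that $N^2\tau\le\varepsilon\ell^C\to0$.

### Appendix A.4. Indistinguishable Models

For a real power series $\delta$, let $\delta_+$ and $\delta_-$ be the kernels formed from the positive and negative parts of its coefficients.

**Lemma A3.** *Let $\mathcal L$ be either $V$ or a coefficient functional $f\mapsto f_k$. Suppose that*

$$\|\delta\|_1\le1,\qquad n\,\|\delta(R_{12})-\delta(r_{12})\|_{L^2}\le\tfrac15,\qquad \mathbb P(|\mathcal L(\delta)|\ge\gamma)\ge\tfrac9{10}.$$

*Put $\lambda=\min(1,\sqrt{B/120})$. For every estimator based on $(U_i,G_i,y_i)_{i\le n}$, there are a kernel $f\in\{\lambda\delta_+,\lambda\delta_-\}$ and an environment of size $B$ under which its error for $\mathcal L(f)$ is at least $\lambda\gamma/2$ with probability at least $1/4$.*

**Proof.** Define two mixtures $\mathbb P_\pm$ as follows. The kernel is $\delta_\pm$. Independently of everything else, draw a centered Gaussian process $\mu$ on $\mathcal U$ with covariance $\delta_\mp(r(u,v))$, which is positive semidefinite by the Schur product theorem. Given $\mu$, the ancestries and the genotypes, draw independently

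$$e_i\sim\mathcal N\big(\mu(U_i),\ 1+\delta_\mp(1)-\delta_\mp(r_{ii})\big).$$

Given the ancestries and genotypes, $y$ is then centered Gaussian with covariance $S_\pm\ge I_n$. The diagonal entries of both matrices equal $1+\|\delta\|_1$. The off-diagonal entries of $\Delta=S_+-S_-$ are $\delta(R_{ij})-\delta(r_{ij})$.

The two Kullback–Leibler divergences between these Gaussian laws add up to

$$\tfrac12\operatorname{tr}(S_+^{-1}\Delta S_-^{-1}\Delta)\le\tfrac12\|\Delta\|_F^2.$$

By Pinsker's inequality, the total variation distance between $\mathbb P_+$ and $\mathbb P_-$ is at most $\frac12\mathbb E\|\Delta\|_F\le\frac1{10}$.

Now multiply $y$ by $\sqrt\lambda$, which turns the kernels into $\lambda\delta_\pm$ and preserves this distance. With probability at least $9/10$, the two targets differ by at least $\lambda\gamma$. Hence the probabilities of an error of at least $\lambda\gamma/2$ under the two mixtures add up to at least $8/10$, and one of them is at least $4/10$.

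Averaged over $\mu$, each $e_i$ is centered normal with variance at most $2\lambda$. Thus $\mathbb P(\mathbb E[e^4\mid\mu]>B)\le12\lambda^2/B\le1/10$. Discarding these values of $\mu$ leaves an environment of size $B$ with error probability at least $1/4$. □

### Appendix A.5. Proof of Theorem 1

**Proof.** *Sufficiency.* Work on $\Omega$. By (A5), $V(\check g)\le V(f^D)\le V(f)$, which proves the last assertion of the theorem. For $k\ge1$ and large $p$,

$$w_k\ge1-r_*-\bar\Delta\ge(1-r_*)/2.$$

Hence $\delta=\check g-f^D$ satisfies $\|\delta\|_1\le C$.

Take any sequence, indexed by $p$, of environments and of outcomes in $\Omega$. Letting $p\to\infty$ and then $\eta\to0$ in (A6) shows that $\delta'(x)\to0$ for each $x\in\mathcal E$. If $\mathcal E$ is infinite, Vitali's theorem gives $\delta_k\to0$ for every $k$.

The negative part of $\delta_k$ is at most $f_k$, so $\|\delta_-\|_1\to0$ by dominated convergence. Since $V(\delta)\le0$,

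$$\tfrac12(1-r_*)\|\delta_+\|_1\le2\|\delta_-\|_1\to0.$$

Together with $\sum_{k>D}f_k\to0$, this gives $\sum_{k\ge1}|\check g_k-f_k|\to0$. The sequence was arbitrary, so the convergence is uniform on $\Omega$. The statement for $V$ follows from $w_k\le2$.

*Necessity.* Suppose that $n=O(\sqrt p)$ along a subsequence. Take $\delta(x)=cx$ with a small fixed $c$. By Lemma 1 and (A1), the hypotheses of Lemma A3 hold along that subsequence with $\gamma=c(1-r_*)/2$.

Suppose instead that $\mathcal E$ is finite. Choose a fixed integer $q$ with $np^{-q/2}\to0$, and put $\delta(x)=c\prod_{z\in\mathcal E}(x-z)^q$, with $c>0$ such that $\|\delta\|_1\le1$. Then $\delta(r_{12})=0$ and $|\delta(R_{12})|\le C|R_{12}-r_{12}|^q$. By Lemma 1 and (A1), Lemma A3 applies with $\gamma=\delta(1)/2>0$.

In both cases the two kernels $\lambda\delta_\pm$ do not depend on $p$, and no estimator is consistent for both. □

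### Appendix A.6. Proof of Theorem 2

**Proof.** *Step 1: the exponent.* The function $P$ has a single-valued square root on a neighborhood of the disc $|z|\le\rho$ with the slit $\mathcal E$ removed. Take the root that is positive on $(r_+,\rho]$. On the circle $|z|=\rho$, it equals $z|z-r_-||z-r_+|$. Thus $dz/\sqrt{P(z)}$ is purely imaginary along the circle, and so is its period around the slit. It is also purely imaginary along the slit. Therefore

$$\omega(z)=\operatorname{Re}\int_z^\rho P^{-1/2}\Big/\int_{r_+}^\rho P^{-1/2}$$

is single-valued and harmonic, equals $0$ on the circle, and extends continuously with value $1$ on $\mathcal E$. It is the function in the two-constants theorem, and $\omega(1)=\theta$.

*Step 2: the upper bound.* Work on $\Omega$. Since $f^D\in\mathcal C$ and $f^D(\rho)\le B\le\ell$, the definition of $\hat g$ gives $\hat g(\rho)\le\ell$. Hence $\delta=\hat g-f^D$ is a polynomial of degree at most $D$ with $|\delta|\le2\ell$ on $|z|\le\rho$.

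Let $x_0=r(u_0,v_0)$ maximize $|\delta'|$ on $\mathcal E$. Choose tents with $\varphi(A_1u_0)\ge1/2$ and $\psi(A_2v_0)\ge1/2$. The function $\varphi(A_1u)$ is at least $1/4$ when $|u-u_0|\le t/8$ and vanishes when $|u-u_0|>Ct$. The same holds for $\psi$ near $v_0$.

Wherever the weight in $\Theta$ is nonzero, Markov's polynomial inequality gives

$$|\delta'(r(u,v))-\delta'(x_0)|\le CD^2t\,|\delta'(x_0)|\le\tfrac12|\delta'(x_0)|,$$

because $D^2t\to0$. Assumption 2 now yields $|\Theta(\delta)|\ge ct^{2\alpha}|\delta'(x_0)|$. By (A5), $\max_{\mathcal E}|\delta'|\le\varepsilon\ell^C$.

The polynomial $\delta-\delta(r_+)$ is thus bounded by $2\varepsilon\ell^C$ on $\mathcal E$ and by $4\ell$ on the circle. The two-constants theorem gives

$$|\delta(1)-\delta(x)|\le\varepsilon^\theta\ell^C\qquad\text{for all }x\in\mathcal E.$$

On $[-1,1]$ we have $|\delta'|\le2D\ell$, and on $\Omega$ we have $\bar\Delta\le\ell\varepsilon$. So (A1) gives $|V(\delta)|\le\varepsilon^\theta\ell^C$. Finally, $0\le V(f)-V(f^D)\le2B\rho^{-D}\le\varepsilon$. This proves part 1.

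*Step 3: extremal functions.* We use the analogue of Chebyshev polynomials for the slit disc. Choose $\nu>0$ so that the period of $\nu P^{-1/2}dz$ around the slit is $2\pi i$. Then

$$\Psi(z)=\exp\Big(-\nu\int_z^\rho P^{-1/2}\Big)$$

is single-valued, and $|\Psi|=\kappa^\omega$, where $\kappa=\Psi(r_+)\in(0,1)$. On the two sides of the slit, $\Psi(x)=\kappa e^{\pm i\chi(x)}$, where $\chi(x)=\nu\int_x^{r_+}|P|^{-1/2}$. The choice of $\nu$ gives $\chi(r_-)=\pi$. For an integer $j\ge1$, put

$$\Xi_j=\tfrac12\big(\Psi^j+\kappa^{2j}\Psi^{-j}\big).$$

This function has boundary value $\kappa^j\cos(j\chi(x))$ from both sides of the slit. By Morera's theorem, it is holomorphic near the whole closed disc. It is real on $(r_+,\rho)$, so its Taylor coefficients are real. It has the following properties.

- Since $\Psi(1)=\kappa^\theta$, we have $\Xi_j(1)\ge\kappa^{j\theta}/2$.
- On $\mathcal E$, we have $|\Xi_j|\le\kappa^j$ and $|\Xi_j'|\le Cj^2\kappa^j$. Indeed, $|\sin j\chi|\le j\sin\chi$, and $\sin\chi\le C|P|^{1/2}$ there.
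- On the disc, $|\Xi_j|\le1$. Cauchy's estimates give $|\Xi_j'|+|\Xi_j''|\le C$ on $[-1,1]$.
- On the circle, $|\Xi_j'|\le\nu j|P|^{-1/2}\le Cj$. By Parseval's identity and the Cauchy–Schwarz inequality, the coefficients satisfy $\sum_k|\Xi_{j,k}|\rho^k\le Cj$.

*Step 4: the lower bound.* Let $j$ be the least integer with $\kappa^j\le\varepsilon$, so that $j\asymp\ell$, and set $\delta=j^{-3}\Xi_j$. Then $\sum_k|\delta_k|\rho^k\to0$. For large $p$, we therefore have $\|\delta\|_1\le1$ and $\lambda\delta_\pm(\rho)\le B$.

Taylor's formula at $r_{12}\in\mathcal E$ and Lemma 1 give

$$n\,\|\delta(R_{12})-\delta(r_{12})\|_{L^2}\le Cj^{-3}\Big(j^2\frac{\varepsilon n}{\sqrt p}+\frac np\Big)\to0,$$

since $\varepsilon n/\sqrt p=1+n/p=O(1)$. By (A1) and $\theta<1$, with probability tending to one,

$$V(\delta)\ge j^{-3}\big(\tfrac12(\kappa\varepsilon)^\theta-\varepsilon-C\ell\varepsilon\big)\ge c\,\varepsilon^\theta\ell^{-3}.$$

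Lemma A3 proves part 2. □

### Appendix A.7. Proof of Theorem 3

**Proof.** Suppose that $x_1,\dots,x_K\in\mathcal E$ are distinct. On $\Omega$, the polynomial $f^D=f-f_0$ belongs to $\mathcal C$. Let $g\in\mathcal C$ have degree at most $K$, and put $\delta=g-f^D$. Then $\delta(0)=0$ and $\delta'$ has degree less than $K$. Lagrange interpolation and (A6) give

$$\|\delta\|_1\le C_K\max_l|\delta'(x_l)|\le C_KC\eta\|\delta\|_1+C_{K,\eta}N^2\tau.$$

Fixing $\eta$ with $C_KC\eta\le1/2$ yields $\|\delta\|_1\le\varepsilon\ell^C$.

Conversely, suppose that $\mathcal E$ has $k<K$ points. Define $\delta$ by $\delta(0)=0$ and $\delta'(x)=c\prod_{z\in\mathcal E}(x-z)$. Its degree is $k+1\le K$, and $|\delta(R_{12})-\delta(r_{12})|\le Cc\,|R_{12}-r_{12}|^2$. By Lemma 1 and $n=O(p)$, Lemma A3 applies to the functional $f\mapsto f_{k+1}$ when $c$ is a small fixed constant. □

### Appendix A.8. Proof of Theorem 4

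**Proof.** Let $m=\lceil\sqrt p\rceil$, and divide the sample from one deme of level $x$ into $2m$ pairs. Let $b_1$ and $b_2$ be the averages of $\frac12(y-y')(X-X')$ over the first and last $m$ pairs. Put

$$Y=\sum_{j=1}^p\frac{b_{1j}b_{2j}}{\lambda_j}.$$

Given the deme, $b_1$ and $b_2$ are independent. By multilinearity and the condition on $e$, their $j$th coordinates have mean $\operatorname{Cov}(y,X_j\mid\text{deme})=v_j\,\partial_jh(\mu)$.

The derivative $\partial_jh(\mu)$ does not involve SNP $j$, so it is independent of $v_j$. The coordinates of $\mu$ are independent with mean $0$ and variance $x$. Therefore

$$\mathbb EY=\sum_j\mathbb E\big[(\partial_jh(\mu))^2\big]=\sum_j\sum_{S\ni j}h_S^2\,x^{|S|-1}=f'(x).$$

Let $H=\mathbb E[y^4\mid\text{deme}]^{1/2}$. Given the deme, $X-X'$ has independent, centered and bounded coordinates, so its linear forms in unit directions have bounded fourth moments. By the Cauchy–Schwarz inequality,

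$$|\mathbb E[b_a\mid\text{deme}]|^2\le CH,\qquad \|\operatorname{Cov}(b_a\mid\text{deme})\|\le CH/m.$$

Since $\lambda_j\ge(\mathbb Ev_j)^2\ge(1-r_*)^2$, we obtain

$$\mathbb EY^2\le C\big(1+m^{-1}+pm^{-2}\big)\mathbb EH^2\le CB.$$

Thus the average $\bar Y_l$ over the $J$ demes of level $x_l$ has mean $f'(x_l)$ and variance at most $CB/J$.

For part 1, $f'$ has degree less than $K$. Lagrange interpolation expresses each $f_k$, and hence $f(1)$, as a fixed linear combination of $f'(x_1),\dots,f'(x_K)$. Substituting $\bar Y_l$ gives unbiased estimators with variance at most $C_KB/J\le C_K'B\sqrt p/n$.

For part 2, let $g$ minimize $g(1)$ among kernels of degree at most $p$ with $g(0)=0$ and $\max_{l\le K}|g'(x_l)-\bar Y_l|\le J^{-1/8}$. Take $g=0$ if there is no such kernel. By Chebyshev's inequality, $f$ is feasible with probability at least $1-CBKJ^{-3/4}\to1$.

On that event, $g(1)\le f(1)$ and $|g'(x_l)-f'(x_l)|\le2J^{-1/8}$ for $l\le K$. Along any sequence of such outcomes, Vitali's theorem gives $g_k-f_k\to0$ for every $k$. Hence, for each fixed $k$,

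$$0\le f(1)-g(1)\le\sum_{l>k}f_l+o(1).$$

Letting $k\to\infty$ shows that $g(1)$ is consistent. □
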